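\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{setup}[theorem]{Setup}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
{\theoremstyle{citing}\newtheorem*{custom}{}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\BC}{\hat{\mathcal B}_\infty}
\newcommand{\sP}{\mathcal P}
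\newcommand{\sS}{\mathcal S}
\newcommand{\sC}{\mathcal C}
\newcommand{\sK}{\mathcal K}
\newcommand{\sR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title[Barcodes of noisy samples]{Limit Theorems and Exact Minimax Constants for Barcodes of Noisy Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of the barcode of a compact set $C\subset\R^d$ from $n$ i.i.d.\ points of $C$, each displaced by independent noise. For every known noise distribution we construct barcodes that converge almost surely to the barcode of $C$, whatever the sampling distribution with support $C$. For $(a,b)$-standard sampling distributions on the unit ball, with $a$ small and $b>1$, we find the exact asymptotics of the minimax bottleneck risk in each degree $k<d$. Under Gaussian noise the risk is asymptotic to $c_kb(\log\log n)^2/\log n$, where $c_0=1/\sqrt{12}$ and $c_k=1/2$ for $k\ge1$. This remains true if only an upper bound on the covariance is known. No fixed, known noise distribution is asymptotically more than twice as costly, and some are exactly twice as costly. For Gaussian noise of level $\sigma_n$, the risk tends to zero if and only if $\sigma_n$ grows more slowly than every power of $n$. For fixed Gaussian noise, the part of the barcode above a fixed scale $t_0\in(0,1/2)$ has minimax risk of order $(\log\log n)^4/(\log n)^2$.
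\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Persistent homology turns a point cloud into a barcode, and this barcode is used as an estimate for the shape of the set from which the cloud was drawn. Kali\v{s}nik, Lehn and Limic \cite{KLL19} gave a general justification for this practice. To a compact set $C$ they attach a barcode $\beta_k(C)$ in the completion $\BC$ of the barcode space for the bottleneck distance $d_\infty$. They then prove that the barcodes of growing i.i.d.\ samples converge almost surely to the barcode of the support, with no condition on the distribution beyond compact support.

Their points are observed exactly. At the end of their paper they ask for a theory which admits noise with unbounded support. Since the largest error then grows with the sample size $n$, they suggest letting the noise depend on $n$ so that this error stays bounded. We take up this problem for additive noise. We observe
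\begin{equation}\label{eq model}
Y_i=X_i+Z_i,\qquad i=1,\dots,n,
\end{equation}
where all $X_i,Z_i\in\R^d$ are independent, the $X_i$ have an unknown law $\mu$ with compact support $C_\mu$, and the $Z_i$ have law $\eta$. The estimate may be any function of the data, and need not be the barcode of the cloud $\{Y_1,\dots,Y_n\}$.

\begin{center}
\emph{How much of the barcode survives the noise?}
\end{center}

\noindent In the limit all of it does, and no condition on the noise is needed.

\begin{custom}[Theorem \ref{thm as}]
For every probability measure $\eta$ on $\R^d$ and every $k\ge0$ there are estimators $\hat\beta_n$, constructed from $\eta$ and the data, such that $\hat\beta_n\to\beta_k(C_\mu)$ almost surely for every compactly supported $\mu$.
\end{custom}

Our main results concern the speed of convergence. For these we use the usual class $\sS(a,b)$ of \emph{$(a,b)$-standard} measures \cite{CGLM15}: probability measures $\mu$ on the unit ball such that $\mu(\overline B_r(x))\ge\min(1,ar^b)$ for all $x\in C_\mu$ and $r>0$. The minimax risk is
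\begin{equation}\label{eq risk}
\sR_k(n,\eta):=\inf_{\hat\beta}\ \sup_{\mu\in\sS(a,b)}\E\big[d_\infty(\hat\beta,\beta_k(C_\mu))\big],
\end{equation}
where $\hat\beta$ runs through all, possibly randomized, $\BC$-valued estimators. In the remaining statements we assume
\begin{equation}\label{eq standing}
0\le k\le d-1,\qquad b\ge1\ \ (\text{with } b>1 \text{ if } k\ge2),\qquad 0<a\le 2^{-b-4}/d,
\end{equation}
and we put
\[
c_0:=\frac1{\sqrt{12}},\qquad c_k:=\frac12\quad\text{for }k\ge1 .
\]
In Definition \ref{def order} we introduce noise of \emph{order} $\alpha\in(1,\infty]$. Nondegenerate Gaussian noise has order $2$, isotropic $\alpha$-stable noise with $1<\alpha<2$ has order $\alpha$, and there is band-limited noise of order $\infty$.

\begin{custom}[Theorem \ref{thm fixed}]
If $\eta$ has order $\alpha\in(1,\infty]$, then
\[
\sR_k(n,\eta)\ \sim\ 2\Big(1-\frac1\alpha\Big)\,c_k\,b\ \frac{(\log\log n)^2}{\log n}.
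\]
For every probability measure $\eta$ on $\R^d$, we have $\sR_k(n,\eta)\le(2+o(1))\,c_kb\,(\log\log n)^2/\log n$.
\end{custom}

Thus the risk under Gaussian noise is asymptotic to $c_kb(\log\log n)^2/\log n$, whatever the covariance and the ambient dimension. The worst noise of all is exactly twice as costly. In the Gaussian case one does not even need to know the noise.

\begin{custom}[Theorem \ref{thm unknown}]
Suppose that the noise is centered Gaussian with an unknown covariance matrix $\Sigma\preceq\bar\sigma^2I$, where $\bar\sigma>0$ is fixed and known. Then the minimax risk over all $\mu\in\sS(a,b)$ and all such $\Sigma$ is asymptotic to $c_kb(\log\log n)^2/\log n$.
\end{custom}

Next we let the noise depend on $n$, as proposed in \cite{KLL19}. Let $\gamma_\sigma$ be the centered Gaussian law with covariance $\sigma^2I$. The largest of $n$ errors is about $\sigma\sqrt{2\log n}$. This quantity does govern a change in the behavior of the risk, but recovery is possible far beyond the range in which it is bounded.

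\begin{custom}[Theorem \ref{thm level}]
Let $\sigma_n>0$. Then $\sR_k(n,\gamma_{\sigma_n})\to0$ if and only if $\log(1+\sigma_n)=o(\log n)$. If $|\log\sigma_n|=o(\log n)$, then
\[
\sR_k(n,\gamma_{\sigma_n})=\Theta\Big(\frac{\log K_n}{K_n}\Big),\qquad\text{where}\quad K_n:=\frac{\log n}{2\log\big(1+\tfrac12\sigma_n\sqrt{\log n}\big)} .
\]
If moreover $\sigma_n\sqrt{\log n}$ tends to $0$ or to $\infty$, then $\sR_k(n,\gamma_{\sigma_n})\sim c_kb\log K_n/K_n$.
\end{custom}

Without noise, and for samples from a manifold, \cite{KLL19} obtain a much better bound when the barcode is restricted to a suitable interval of positive scales. Under noise, restriction squares the rate.

\begin{custom}[Theorem \ref{thm restricted}]
Let $0<t_0<1/2$ and let $\eta$ have order $\alpha\in(1,\infty]$. The minimax risk over $\sS(a,b)$ for the restriction of $\beta_k(C_\mu)$ to the scales $t\ge t_0$ is $\Theta\big((\log\log n)^4/(\log n)^2\big)$. The upper bound holds for every fixed, known $\eta$.
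\end{custom}

The constants have the following origin. The noise allows us to learn the moments of $\mu$ up to some degree $K$. A polynomial of degree $K$ which is bounded by $1$ on the unit ball outside a small ball of radius $\rho$ can be as large as about $e^{K\rho}$ at its center, and this is optimal for the ball at the origin. A piece of the support of mass $\rho^b$ therefore becomes visible when $\rho^be^{K\rho}$ exceeds $1$, that is, at $\rho\approx b\log K/K$. What the data determine is the \emph{square} of the distance to the support, with an additive error of order $\rho^2$. The faster rate at positive scales and the special value of $c_0$ both come from this square.

\subsection*{Related work}
Chazal, Glisse, Labru\`ere and Michel \cite{CGLM15} introduced the minimax problem for barcodes of standard measures and solved it, up to a logarithm, without noise. For additive Gaussian noise they note an upper bound of roughly $(\log n)^{-1/2}$ and give no matching lower bound. Their bound comes from Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{GPVW12}, who estimate possibly noncompact manifolds in a truncated Hausdorff distance.

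The closest result we know is due to Capitao-Miniconi, Gassiat and Leh\'ericy \cite{CGL23}. They estimate compact supports of standard measures at the Hausdorff rate $(\log\log n)^{2+\eps}/\log n$, for any $\eps>0$. Their noise is unknown, which is a harder setting than ours. In exchange, it has to consist of two independent blocks of coordinates and the signal has to satisfy a dependence condition. Their lower bound uses a specially constructed noise and misses the upper bound by an arbitrarily small power of $\log n$. Upper bounds for the support pass to barcodes by stability, but lower bounds do not. Theorem \ref{thm fixed} gives matching bounds for barcodes, including the constant. It also settles the order of the Hausdorff risk for the noise laws that it covers, see Remark \ref{rem hausdorff}.

The homology of a manifold is recovered from noisy samples in \cite{NSW11,BRSSW12}, and \cite{CCDM11} applies Wasserstein deconvolution to geometric inference. Deconvolution with unknown variance is studied in \cite{Mat02}.

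Several of our tools are borrowed. Meister \cite{Mei07} used analytic continuation to deconvolve compactly supported densities from low frequencies only. Lower bounds by duality and moment matching go back to \cite{LNS99,CL11}, and our use of them is close to that of Wu and Yang \cite{WY19,WY20}. Polynomials that peak at a point yield errors of order $(\log K/K)^2$ in polynomial optimization \cite{SL22}, and moment matrices were used to build filtrations in \cite{RHS23}. Optimizing over all measures that fit the data is the one-sided inference of Donoho \cite{Don88}.

\subsection*{Outline of the article}
Section \ref{sec setup} recalls barcodes of functions and defines the measures compatible with a noisy sample. Section \ref{sec as} proves almost sure convergence. Section \ref{sec resolution} shows that the barcodes of all compatible standard measures lie in a small ball, and Section \ref{sec hiding} constructs pairs of measures which show that this ball cannot be made smaller. The two are combined in Section \ref{sec exact}. Unknown covariance is treated in Section \ref{sec unknown} and restricted barcodes in Section \ref{sec restricted}. Section \ref{sec discussion} lists what remains open.

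\subsection*{Notation and Conventions}
We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls in $\R^d$, put $\B:=\overline B_1(0)$, and let $\sP(\B)$ be the set of probability measures on $\B$. For a compact set $C$, let $d_C$ be the distance to $C$ and $C_t:=\{d_C\le t\}$. We abbreviate $d_{C_\mu}$ to $d_\mu$. The characteristic function of $\mu$ is $\vp_\mu$, and $\norm p_A:=\sup_A|p|$. Homology is reduced and has coefficients in a fixed field. Throughout, $L:=\log n$, and $a,b,d,k$ are fixed.

We use standard facts on the Chebyshev polynomials $T_K$, see \cite{Tim63}. They satisfy $|T_K|\le1$ on $[-1,1]$ and
\begin{equation}\label{eq cheb}
T_K(1+2v^2)=\cosh(2K\arsinh v)\le e^{2Kv}\qquad(v\ge0).
\end{equation}
If $p$ has degree at most $K$ and $\norm p_{[-1,1]}\le1$, then $|p(y)|\le T_K(|y|)$ for real $|y|\ge1$, and V.~A.~Markov's inequality gives $|p^{(j)}(0)|\le K^j$ for all $j$.

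\section{From noisy samples to barcodes}\label{sec setup}

\subsection{Barcodes of functions}
Let $D\subset\R^d$ be a closed ball and $f:D\to[0,\infty)$ continuous. The persistence module $\tilde H_k(\{f\le t\})$ has a barcode $\beta_k(f)$ with finitely many bars longer than any given positive number, so $\beta_k(f)\in\BC$. We use the following facts from \cite{CSEH07,CdSGO16}. For $s<t$, the rank of the map from scale $s$ to scale $t$ is at least the number of bars born before $s$ and dying after $t$, and at most the number of bars whose closure contains $[s,t]$. Moreover,
\begin{equation}\label{eq stability}
d_\infty(\beta_k(f),\beta_k(g))\le\norm{f-g}_D .
\end{equation}
Recall that in the bottleneck distance a matched pair of bars costs the larger of the differences of their endpoints, and an unmatched bar costs half its length.

If $C\subset D$ is compact, the nearest point projection onto $D$ gives a deformation retraction of $C_t$ onto $C_t\cap D$. Hence $\beta_k(d_C|_D)$ is the barcode $\beta_k(C)$ of \cite{KLL19}. If $C\subset\B$, then $C_t$ is star-shaped for $t\ge1$, so all bars lie in $[0,1]$.

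\subsection{The order of a noise distribution}

\begin{definition}\label{def order}
Let $\alpha\in(1,\infty]$. A probability measure $\eta$ on $\R^d$ has \textbf{order $\alpha$} if it has a positive density $f$ which extends to an entire function, and there is a constant $A$ such that
\[
I_j(\eta):=\int\frac{(\partial_1^jf)^2}{f}\le A^j(j!)^{2/\alpha}\qquad\text{for all }j\ge1,
\]
and, if $\alpha<\infty$, such that $|\vp_\eta(\xi)|\ge\exp(-A(1+|\xi|^\alpha))$ for all $\xi$.
\end{definition}

\begin{example}\label{ex order}
(1) For a Gaussian law with invertible covariance $\Sigma$, the norms of the Hermite polynomials give $I_j=j!\,((\Sigma^{-1})_{11})^j$. So the order is $2$, and $I_j(\gamma_\sigma)=j!\,\sigma^{-2j}$.

(2) Let $\vp_\eta(\xi)=e^{-|\xi|^\alpha}$ with $1<\alpha<2$. The density is entire by Fourier inversion. The law $\eta$ is the mixture of the laws $\gamma_{\sqrt{2V}}$, where $V>0$ satisfies $\E[e^{-sV}]=\exp(-s^{\alpha/2})$. By the Cauchy--Schwarz inequality,
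\[
I_j(\eta)\le j!\,\E[(2V)^{-j}]=2^{-j}j\int_0^\infty s^{j-1}\exp(-s^{\alpha/2})\,ds=2^{-j}\,\Gamma(1+2j/\alpha).
\]
So $\eta$ has order $\alpha$.

(3) Let the coordinates be independent with density $g$ proportional to
\[
\frac{\sin^2y}{y^2}+\frac{\cos^2y}{(y-\pi/2)^2}\ \ge\ \frac1{(|y|+2)^2}.
\]
The Fourier transform of $g$ is Lipschitz and supported in $[-2,2]$. By Plancherel's theorem, $I_j$ is at most a constant times $\int(1+y^2)(g^{(j)})^2=O(j^24^j)$. This noise has order $\infty$.
\end{example}

\subsection{Compatible measures}
Put $\Xi_n:=n^{-1}\Z^d\cap\overline B_n(0)$ and $\delta_n:=L/\sqrt n$. For $\xi\in\Xi_n$, let $\Phi_n(\xi)$ be the number $\frac1n\sum_je^{i\xi\cdot Y_j}$, rounded to a nearest point of $n^{-1}(\Z+i\Z)$. Our estimators are functions of $\Phi_n$. As $\Phi_n$ takes finitely many values, they are measurable.

\begin{definition}
A pair $(\nu,\eta')$ of probability measures on $\R^d$ is \textbf{compatible} with the sample if $|\vp_\nu\vp_{\eta'}-\Phi_n|\le\delta_n$ on $\Xi_n$. When $\eta$ is known, we call $\nu$ compatible if $(\nu,\eta)$ is.
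\end{definition}

\begin{lemma}\label{lem compatible}
For all $n\ge n_0(d)$ the following hold.
\begin{enumerate}
\item In the model \eqref{eq model}, the pair $(\mu,\eta)$ is compatible with probability at least $1-n^{-2}$.
\item Let $\nu,\nu'$ be compatible and supported in $\overline B_{\sqrt L}(0)$. If $0<W\le n$ and $|\vp_\eta|\ge m>0$ on $\overline B_W(0)$, then $|\vp_\nu-\vp_{\nu'}|\le3\delta_n/m$ on $\overline B_W(0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Hoeffding's inequality, the real part of the empirical mean at a given $\xi$ deviates from its expectation by more than $\delta_n/2$ with probability at most $2e^{-L^2/8}$, and so does the imaginary part. Since $|\Xi_n|\le(3n^2)^d$, a union bound gives (1).

At the points of $\Xi_n\cap\overline B_W(0)$ we have $|\vp_\nu-\vp_{\nu'}|\le2\delta_n/m$. Every point of $\overline B_W(0)$ is within $\sqrt d/n$ of such a point, as one sees by rounding the coordinates towards zero. The function $\vp_\nu-\vp_{\nu'}$ is $2\sqrt L$-Lipschitz, and (2) follows.
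\end{proof}

\section{Barcodes as almost sure limits under noise}\label{sec as}

A characteristic function never vanishes near the origin. So the low frequencies of $\mu$ can always be learned, and the next lemma converts them into moments.

\begin{lemma}\label{lem moments}
Let $W,\delta>0$ and let $N\ge\max(1,\log(1/\delta))$ be an integer.
\begin{enumerate}
\item Let $\lambda,\lambda'$ be probability measures on $\R$ whose $N$-th absolute moments are at most $(N/(e^2W))^N$. If $|\vp_\lambda-\vp_{\lambda'}|\le\delta$ on $[-W,W]$, then
\[
\Big|\int y^j\,d(\lambda-\lambda')\Big|\le3\delta\,(N/W)^j\qquad\text{for }0\le j<N.
\]
\item Let $\mu,\nu\in\sP(\B)$ and $N\ge e^2W$. If $|\vp_\mu-\vp_\nu|\le\delta$ on $\overline B_W(0)$, then every polynomial $p$ of degree at most $K<N$ satisfies
\[
\Big|\int p\,d(\mu-\nu)\Big|\le3\delta\,(e^3dN/W)^K\norm p_\B .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
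(1) Let $P$ be the Taylor polynomial of degree $N-1$ of $\vp_\lambda-\vp_{\lambda'}$ at $0$. On $[-W,W]$ the remainder is at most $2(N/e^2)^N/N!\le2e^{-N}\le2\delta$. Hence $|P|\le3\delta$ there, and Markov's inequality gives $|P^{(j)}(0)|\le3\delta(N/W)^j$.

(2) Assume $\norm p_\B=1$. Write $p(y)=\sum_j\langle A_j,y^{\otimes j}\rangle$ with symmetric tensors $A_j$, and put $M_j:=\int y^{\otimes j}d(\mu-\nu)$. Let $\theta$ be a unit vector. Markov's inequality on the line $\R\theta$ gives $|\langle A_j,\theta^{\otimes j}\rangle|\le K^j/j!$. Part (1), applied to the projections of $\mu$ and $\nu$ to this line, gives $|\langle M_j,\theta^{\otimes j}\rangle|\le3\delta(N/W)^j$. By polarization, the entries of $A_j$ and $M_j$ obey the same bounds up to a factor $j^j/j!\le e^j$. There are $d^j$ entries, so
\[
\Big|\int p\,d(\mu-\nu)\Big|\le3\delta\sum_{j\le K}\frac{K^j}{j!}\Big(\frac{e^2dN}W\Big)^j\le3\delta\Big(\frac{e^3dN}W\Big)^K.\qedhere
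\]
\end{proof}

Put $D_n:=\overline B_{\sqrt L}(0)$ and
\[
U_n(x):=\sup\{d_\nu(x)\mid\nu\text{ is compatible and supported in }D_n\},\qquad x\in D_n,
\]
with $U_n:=0$ if there is no such $\nu$. This function is $1$-Lipschitz.

\begin{theorem}\label{thm as}
Let $\eta$ be any probability measure on $\R^d$, let $\mu$ have compact support, and let $k\ge0$. Then
\[
\beta_k(C_\mu)=\lim_{n\to\infty}\beta_k(U_n)\quad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem compatible} and the Borel--Cantelli lemma, almost surely $\mu$ is compatible and supported in $D_n$ for all large $n$. We argue on this event. Then
\[
d_\mu\le U_n\le d_\mu+\norm{U_n}_{C_\mu}\quad\text{on }D_n,
\]
so by \eqref{eq stability} it suffices to show that $\norm{U_n}_{C_\mu}\to0$.

Suppose not. By compactness there are $x\in C_\mu$, $r>0$ and, along a subsequence, compatible measures $\nu_n$ on $D_n$ with $\nu_n(B_r(x))=0$. Fix $W>0$ such that $|\vp_\eta|\ge1/2$ on $\overline B_W(0)$. Lemma \ref{lem compatible} and Lemma \ref{lem moments}(1), with $N=\lceil L\rceil$ and $\delta=6\delta_n$, show that each moment of each one-dimensional projection of $\nu_n$ converges to the corresponding moment for $\mu$. By the method of moments and the Cram\'er--Wold theorem, $\nu_n\to\mu$ weakly. Hence $\mu(B_r(x))=0$, which contradicts $x\in C_\mu$.
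\end{proof}

\section{The resolution of low frequencies}\label{sec resolution}

In this section $a,b>0$ are arbitrary.

\subsection{Test functions}
We need polynomials that are small outside a ball and grow inside it at the best possible rate, wherever the ball is located. We obtain them by lifting $\B$ to a sphere in $\R^{d+1}$, on which the squared distance to a point is an affine function.

\begin{lemma}\label{lem test}
Let $R>1$ and $\Lambda:=R/\sqrt{R^2-1}$. Let $x,y_0\in\B$, $|x-y_0|<t\le3$ and $K\ge1$. There is a polynomial $q$ of degree at most $K$ such that $0\le q\le7^K$ on $\B$, $q\le2$ on $\B\setminus B_t(x)$, and
\[
q(y)\ge\frac12\,T_K\Big(1+\frac{t^2-v^2}{2R(R+t)}\Big)\qquad\text{if }y\in\B\text{ and }|x-y_0|+\Lambda|y-y_0|\le v\le t.
\]
\end{lemma}
\begin{proof}
For $y\in\B$ put $s(y):=\sqrt{R^2-|y|^2}$ and $y^\pm:=(y,\pm s(y))$. These points lie on the sphere of radius $R$ in $\R^{d+1}$, and $y\mapsto y^+$ is $\Lambda$-Lipschitz. Put $\tilde x:=(x,s(y_0))$, so that $|\tilde x-y_0^+|=|x-y_0|<t$. On the sphere consider
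\[
A(z):=1+\frac{t^2-|z-\tilde x|^2}{2R(R+t)},
\]
which is the restriction of an affine function. Since $|z-\tilde x|\le2R+t$, we have $-1\le A\le3$. Define
\[
q(y):=1+\tfrac12T_K(A(y^+))+\tfrac12T_K(A(y^-)).
\]
The odd powers of $s(y)$ cancel, so $q$ is a polynomial of degree at most $K$. From $-1\le T_K\le6^K$ on $[-1,3]$ we get $0\le q\le7^K$. If $|y-x|\ge t$, then $|y^\pm-\tilde x|\ge t$, so $A(y^\pm)\le1$ and $q(y)\le2$. Finally $|y^+-\tilde x|\le|x-y_0|+\Lambda|y-y_0|$, which gives the lower bound.
\end{proof}

We consider two ways in which $\mu,\nu\in\sP(\B)$ can be close at an integer resolution $K$. A \emph{displacement} of $\mu$ by at most $w$ is the law of a random vector $X'$ such that $|X'-X|\le w$ for some $X$ with law $\mu$.
\begin{itemize}
\item[$(P_K)$] There are displacements $\mu',\nu'\in\sP(\B)$ of $\mu,\nu$ by at most $2/K$ such that $|\int p\,d(\mu'-\nu')|\le7^{-K}\norm p_\B$ for all polynomials $p$ of degree at most $K$.
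\item[$(F_K)$] $|\vp_\mu-\vp_\nu|\le K^{-6b-d-1}$ on $\overline B_K(0)$.
\end{itemize}
Nontrivial displacements will only be needed in Section \ref{sec unknown}.

\begin{proposition}\label{prop resolution}
Let $0<\eps<1$, let $K\ge K_0(a,b,d,\eps)$, and put $\rho:=(1+\eps)b\log K/K$. Let $\mu\in\sS(a,b)$ and $\nu\in\sP(\B)$.
\begin{enumerate}
\item If $(P_K)$ or $(F_K)$ holds, then $d_\nu(x)^2\le d_\mu(x)^2+\rho^2$ for all $x\in\B$ with $d_\mu(x)\le2\rho$.
\item If $(P_K)$ holds with $\mu'=\mu$ and $\nu'=\nu$, then $d_\nu^2\le d_\mu^2+(7b\log K/K)^2$ on $\B$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $x\in\B$, put $u:=d_\mu(x)$, and choose $y_0\in C_\mu$ with $|x-y_0|=u$. All $o(1)$ terms refer to $K\to\infty$ and are uniform in $\mu,\nu,x$.

(1) Suppose that $u\le2\rho$ and $d_\nu(x)^2>u^2+\rho^2$. Put $t:=\sqrt{u^2+\rho^2}-2/K$. In the case $(F_K)$ put $\mu':=\mu$ and $\nu':=\nu$. In both cases
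\begin{equation}\label{eq masses}
\nu'(B_t(x))=0,\qquad\mu'\big(\overline B_{3/K}(y_0)\big)\ge aK^{-b}.
\end{equation}

Assume $(P_K)$. Take $q$ from Lemma \ref{lem test} with $R=1+\eps/4$, and put $v:=u+3\Lambda/K$. As $1/K=o(\rho)$, we have $t^2-v^2=(1-o(1))\rho^2$. By \eqref{eq cheb}, on $\B\cap\overline B_{3/K}(y_0)$,
\[
q\ge\tfrac14\exp\big((1-o(1))K\rho/R\big)\ge\tfrac14K^{(1+\eps/2)b}.
\]
So \eqref{eq masses} gives $\int q\,d\mu'\ge\frac a4K^{\eps b/2}$ and $\int q\,d\nu'\le2$. By $(P_K)$ these integrals differ by at most $1$, a contradiction for large $K$.

Assume $(F_K)$. The function
\[
g(y):=\cosh\Big((K-1)\sqrt{t^2-(y-x)\cdot(y-x)}\Big)
\]
is entire on $\C^d$. For $\zeta\in\C^{d+1}$ we have $2(\operatorname{Im}\sqrt{\zeta\cdot\zeta})^2=|\zeta\cdot\zeta|-\operatorname{Re}(\zeta\cdot\zeta)\le2|\operatorname{Im}\zeta|^2$. Taking $\zeta=(y-x,it)$ gives $|g(y)|\le\exp((K-1)(|\operatorname{Im}y|+t))$. By the Paley--Wiener--Schwartz theorem, the Fourier transform of $g$ is supported in $\overline B_{K-1}(0)$.

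Put $\psi(y):=2\int\cos(\xi\cdot y)\chi(\xi)\,d\xi$, where $\chi$ is a fixed smooth probability density supported in $\B$. Then $1\le\psi\le2$ on $\B$. The function $q:=(1+g)\psi$ has Fourier transform supported in $\overline B_K(0)$, and $\int|q|=O(e^{Kt})=O(K^{6b})$. Fourier inversion and $(F_K)$ give $|\int q\,d(\mu-\nu)|=O(1/K)$. On the other hand, $q\ge0$ on $\B$, $q\le4$ on $\B\setminus B_t(x)$, and $q\ge\frac12\exp((1-o(1))K\rho)$ on $\B\cap\overline B_{3/K}(y_0)$. This contradicts \eqref{eq masses} as before.

(2) Put $\rho_1:=7b\log K/K$ and $t:=\sqrt{u^2+\rho_1^2}\le3$, and suppose that $d_\nu(x)>t$. Take $q$ from Lemma \ref{lem test} with $R=2$, and put $v:=u+\Lambda K^{-2}$. Then $t^2-v^2=(1-o(1))\rho_1^2$ and $2R(R+t)\le20$. Hence
\[
q\ge\tfrac14\exp\big((1-o(1))K\rho_1/\sqrt{10}\big)\ge\tfrac14K^{2.2b}
\]
on $\B\cap\overline B_{K^{-2}}(y_0)$, a set of $\mu$-mass at least $aK^{-2b}$. As $\int q\,d\nu\le2$, this contradicts $(P_K)$.
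\end{proof}

\subsection{From distance functions to barcodes}

\begin{lemma}\label{lem radius}
Let $\rho>0$ and let $\sK$ be a nonempty family of nonempty compact subsets of $\B$. Suppose that $d_{C'}(x)^2\le d_C(x)^2+\rho^2$ whenever $C,C'\in\sK$, $x\in\B$ and $d_C(x)\le2\rho$. Then some barcode is within distance $c_k\rho$ of $\beta_k(C)$ for all $C\in\sK$.
\end{lemma}
\begin{proof}
Taking $x\in C$ shows that any two members of $\sK$ have Hausdorff distance at most $\rho$. So the Lipschitz function $f:=\frac12(\sup_{C}d_C+\inf_Cd_C)$ is within $\rho/2$ of every $d_C$. For $k\ge1$ we take $\beta_k(f)$ and use \eqref{eq stability}.

Let $k=0$ and $r:=\rho/\sqrt{12}$, so that $(2r)^2+\rho^2=(4r)^2$. If $d_C(x)\le2r$, then $d_{C'}(x)\le4r$. If $d_C(x)>2r$, apply this to the point at distance $2r$ from $C$ on a shortest segment from $C$ to $x$. Altogether,
\[
d_{C'}\le\omega(d_C)\quad\text{on }\B,\qquad\text{where }\omega(t):=\max(t,2r)+2r .
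\]
Hence $C_t\cap\B\subset C'_{\omega(t)}\cap\B$. Every component of the larger set contains a point of $C'$. It therefore also contains a point of $C$, because the Hausdorff distance is at most $\rho\le4r$. So $C'_{\omega(t)}$ has no more components than $C_t$.

The barcode $\beta_0(C)$ consists of the bars $[0,t_j(C))$, $j\ge1$, where $t_j(C)$ is the infimum of those $t>0$ for which $C_t$ has at most $j$ components. We have just shown that $t_j(C')\le\omega(t_j(C))$. Thus $s_j:=\max(4r,\sup_{C'\in\sK}t_j(C'))$ satisfies
\[
t_j(C)\le s_j\le\omega(t_j(C))\qquad\text{for all }C\in\sK .
\]
By a packing argument there is $J$ such that $t_j(C)\le2r$ for all $j>J$ and all $C\subset\B$. Consider the barcode with the bars $[r,s_j-r)$, $j\le J$. If $t_j(C)>2r$, we match $[0,t_j(C))$ with $[r,s_j-r)$. This costs $r$, because $0\le s_j-t_j(C)\le2r$. If $t_j(C)\le2r$, then $s_j=4r$, and the $j$-th bars have length at most $2r$. We leave them unmatched, at cost at most $r$.
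\end{proof}

\subsection{The estimator}
Let $\sC_n$ be the set of compatible measures in $\sS(a,b)$. Let $\hat\beta_n$ be a barcode which minimizes
\[
\sup_{\nu\in\sC_n}d_\infty(\hat\beta_n,\beta_k(C_\nu))
\]
up to an error $1/n$. If $\sC_n$ is empty, let $\hat\beta_n$ be the empty barcode.

\begin{corollary}\label{cor upper}
Let the noise depend on $n$, and let $K=K(n)\to\infty$ with $\log K=o(L)$. Suppose that for large $n$ any two measures in $\sC_n$ satisfy $(P_K)$ or $(F_K)$. Then
\[
\sup_{\mu\in\sS(a,b)}\E\big[d_\infty(\hat\beta_n,\beta_k(C_\mu))\big]\le(1+o(1))\,c_kb\,\frac{\log K}K .
\]
\end{corollary}
\begin{proof}
Fix $\eps\in(0,1)$. If $\mu\in\sC_n$, then by Proposition \ref{prop resolution} and Lemma \ref{lem radius} the loss is at most $(1+\eps)c_kb\log K/K+1/n$. The opposite event has probability at most $n^{-2}$. On it the loss is at most $3$, since the bars of all $\beta_k(C_\nu)$ lie in $[0,1]$.
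\end{proof}

\begin{lemma}\label{lem bandwidth}
Let $0<\zeta<1/4$. Let $\eta$ and $W>0$ depend on $n$, with $W=o(L)$, $\log(L/W)=o(L)$ and $|\vp_\eta|\ge n^{-\zeta}$ on $\overline B_W(0)$. Put
\[
K:=\Big\lfloor\frac{(\frac12-2\zeta)L}{\log(L/W)}\Big\rfloor .
\]
For large $n$, any two compatible $\mu,\nu\in\sP(\B)$ satisfy $(P_K)$ with $\mu'=\mu$ and $\nu'=\nu$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem compatible}, we may apply Lemma \ref{lem moments}(2) with $\delta=3Ln^{\zeta-1/2}$ and $N=\lceil L\rceil$. Since $L/W\to\infty$, we have $K<N$ and $3\delta(7e^3dN/W)^K\le n^{-\zeta+o(1)}$.
\end{proof}

\section{Hiding a piece of the support}\label{sec hiding}

From now on we assume \eqref{eq standing}. We construct standard measures whose first $K$ moments agree and whose barcodes are asymptotically as far apart as Lemma \ref{lem radius} permits.

\begin{lemma}\label{lem hiding}
Let $\lambda$ be a compactly supported probability measure on $\R$, let $\ell\in\supp\lambda$, and let $E\subset\supp\lambda$ be compact. Let $\kappa$ be a finite positive measure with compact support such that $|\int p\,d\kappa|\le\frac14\norm p_E$ for all polynomials $p$ of degree at most $K$. Then there are probability measures
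\[
\lambda_0\ge\tfrac12\lambda+\tfrac14\delta_\ell+\kappa,\qquad\lambda_1\ge\tfrac12\lambda+\tfrac14\delta_\ell
\]
with supports $\supp\lambda\cup\supp\kappa$ and $\supp\lambda$, respectively. They have the same moments up to order $K$ and coincide outside $E\cup\supp\kappa$.
\end{lemma}
\begin{proof}
By the theorems of Hahn--Banach and Riesz, there is a signed measure $\tau=\tau_+-\tau_-$ on $E$ of total variation at most $1/4$ which has the same moments as $\kappa$ up to order $K$. With $m:=\frac12-\tau_+(\R)$, put $\lambda_0:=\frac12\lambda+\kappa+\tau_-+m\delta_\ell$ and $\lambda_1:=\frac12\lambda+\tau_++m\delta_\ell$.
\end{proof}

\begin{proposition}\label{prop pair}
Let $0<\eps<1/10$, $\ell:=1-\eps$ and $\ell':=1-2\eps$. Let $K$ be large and $\rho:=(1-3\eps)b\log K/K$. There are probability measures $\lambda_0,\lambda_1$ on $[-\ell,\ell]$, $\pi$ on $\R^{d-1}$ and $\pi'$ on $\R^d$ with the following properties.
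\begin{enumerate}
\item $\lambda_0$ and $\lambda_1$ have the same moments up to order $K$ and coincide outside $[-\ell',\ell']$. Moreover, $\lambda_1$ has an atom of mass at least $1/4$, and dominates $1/4$ times the Lebesgue measure on $\{2\rho\le|t|\le\ell\}$.
\item The measures
\begin{equation}\label{eq pair}
\mu_i:=\tfrac12\,\lambda_i\otimes\pi+\tfrac12\,\pi',\qquad i=0,1,
\end{equation}
belong to $\sS(a,b)$.
\item $d_\infty(\beta_k(C_{\mu_0}),\beta_k(C_{\mu_1}))\ge2(1-2\eps)c_k\rho$.
\end{enumerate}
\end{proposition}
\begin{proof}
We first choose numbers $l<u$ with $u^2-l^2=\rho^2$, and finite sets $G\subset\R^{d-1}$ and $F\subset\R^d$. If $k=0$, put $l:=\rho/\sqrt3$, $u:=2l$, $G:=\{0\}$ and $F:=\{\ell e_1\}$. If $k\ge1$, put $l:=0$ and $u:=\rho$, and consider the cube
\[
Q:=[-2\rho,2\rho]^k\times[0,4\rho]\subset\R^{k+1}\subset\R^d .
\]
Write its bottom facet as $[-2\rho,2\rho]\times Q'$ with $Q'\subset\R^{d-1}$, and let $D$ be the union of the other facets. Let $G\subset Q'$ and $F\subset D$ be finite $\eps\rho$-nets. By scaling, we may take $|G|$ and $|F|$ independent of $K$. Note that $|G|=1$ if $k\le1$. Let $\pi$ and $\pi'$ be uniform on $G$ and $F$.

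Put $r_0:=8\sqrt d\,\rho$ and $h:=2|G|\,a\,r_0^{b-1}$. For large $K$ we have $h\le1/4$. This is clear if $b>1$, and if $b=1$ then $k\le1$ and $h=2a$.

(1) Let $\lambda$ be uniform on $\{u\le|t|\le\ell\}$, let $E:=\{u\le|t|\le\ell'\}$, and let $\kappa$ have constant density $h$ on $\{l\le|t|\le u\}$. Let $p$ have degree at most $K$ and $\norm p_E\le1$. Its even part is a polynomial in $t^2$ of degree at most $K/2$, bounded by $1$ for $t^2\in[u^2,\ell'^2]$. As $\kappa$ is symmetric, the extremal property of the Chebyshev polynomials and \eqref{eq cheb} give
\[
\Big|\int p\,d\kappa\Big|\le2uh\,\exp\Big(\frac{K\rho}{\sqrt{\ell'^2-u^2}}\Big)=O(\rho^b)\,K^{b(1-3\eps)/(1-2\eps)+o(1)}\longrightarrow0 .
\]
So Lemma \ref{lem hiding} provides $\lambda_0$ and $\lambda_1$, and they satisfy (1).

(2) For large $K$ the supports lie in $\B$, and $\ell-u\ge1/2$. Let $x\in C_{\mu_i}$ and $0<r\le2$.

Suppose that $r\ge r_0$. There is $t_*\in\supp\lambda$ such that $x$ is within $r_0/2$ of $(t_*,g)$ for all $g\in G$. The interval $[t_*-r/2,t_*+r/2]$ meets $\supp\lambda$ in length at least $r/4$, so it has $\lambda_i$-mass at least $r/16$. Hence $\mu_i(\overline B_r(x))\ge r/32\ge ar^b$.

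Suppose that $r<r_0$. If $x\in F$, the ball has mass at least $1/(2|F|)$, which exceeds $ar^b$ for large $K$. Otherwise $x\in\supp\lambda_i\times G$. The support of $\lambda_i$ consists of intervals of length at least $1/2$, on which $\lambda_i$ dominates $h$ times the Lebesgue measure. So the mass is at least $hr/(2|G|)\ge ar^b$.

(3) For $k=0$, the two barcodes are $\{[0,l)\}$ and $\{[0,2l)\}$. Their distance is $l=2c_0\rho$.

Let $k\ge1$ and $D_i:=D\cup(\supp\lambda_i\times Q')$. The Hausdorff distance between $C_{\mu_i}$ and $D_i$ is at most $\eps\rho$. So it suffices to show that $d_\infty(\beta_k(D_0),\beta_k(D_1))\ge\rho$.

The set $D_0$ contains the $k$-sphere $\partial Q$. For $t<2\rho$ the offset $(D_0)_t$ misses $\{z\}\times\R^{d-k-1}$, where $z$ is the center of $Q$, and $\partial Q$ is not a boundary in the complement of this affine subspace. Thus $\beta_k(D_0)$ has a bar which is born at $0$ and has length at least $2\rho$.

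The set $D_1$ is a union of axis-parallel boxes, namely the facets in $D$ and the two components of $\{\rho\le|t|\le\ell\}\times Q'$. Any two of these boxes either meet or are at distance at least $2\rho$. Axis-parallel boxes that meet pairwise have a common point. So for $t<\rho$ the $t$-offsets of the boxes have the same nerve as the boxes themselves, and $(D_1)_t\simeq D_1$ by the nerve theorem. Now $D_1$ deformation retracts onto $D_1\cap Q$, a proper subpolyhedron of $\partial Q$. Hence $H_k(D_1)=0$, and no bar of $\beta_k(D_1)$ is born before $\rho$. The long bar of $\beta_k(D_0)$ therefore costs at least $\rho$, whether it is matched or not.
\end{proof}

Let $H(P,P')^2:=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. It is jointly convex and invariant under translations. So any pair of the form \eqref{eq pair} satisfies
\begin{equation}\label{eq convexity}
H(\mu_0*\eta,\mu_1*\eta)\le H_*:=H(\lambda_0*\eta,\lambda_1*\eta),
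\end{equation}
where on the right the $\lambda_i$ are placed on the first coordinate axis. We use Le Cam's two point bound \cite[Chapter 2]{Tsy09}. If $\beta^i$ is the barcode to be estimated under $\mu_i$, then every estimator satisfies
\begin{equation}\label{eq lecam}
\max_{i=0,1}\E_{\mu_i}\big[d_\infty(\hat\beta,\beta^i)\big]\ge\tfrac12\,d_\infty(\beta^0,\beta^1)\,\big(1-\sqrt n\,H_*\big).
\end{equation}

\begin{lemma}\label{lem hellinger}
\leavevmode
\begin{enumerate}
\item Let $\eta$ have a positive entire density. Let $\lambda_0,\lambda_1$ be probability measures on $[-1,1]$ with the same moments up to order $K$, and let $\lambda_1$ have an atom of mass at least $1/4$. Then
\[
H_*\le4\sum_{j>K}\frac{2^j\sqrt{I_j(\eta)}}{j!}.
\]
\item Let $\eta=\gamma_\sigma$, where $\sigma=\sigma_n$ satisfies $\sigma\sqrt L\to0$ and $\log(1/\sigma)=o(L)$. Let $\lambda_0,\lambda_1$ be as in Proposition \ref{prop pair}, with $K=\lceil(1+\eps)\sqrt L/\sigma\rceil$. Then $nH_*^2\to0$.
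\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $f$ be the density of $\eta$, let $p_i$ be that of $\lambda_i*\eta$, and let $t_*$ be the position of the atom. Then $p_1(y)\ge\frac14f(y-t_*e_1)$ and
\[
p_0(y)-p_1(y)=\sum_{j>K}\frac{\partial_1^jf(y-t_*e_1)}{j!}\int(t_*-t)^j\,d(\lambda_0-\lambda_1)(t).
\]
The integrals are bounded by $2^{j+1}$. Now use $H_*^2\le\int(p_0-p_1)^2/p_1$ and Minkowski's inequality.

(2) The last $d-1$ coordinates factor out, so we may assume $d=1$. We have
\[
H_*^2\le\int_{|y|>\ell}|p_0-p_1|+\frac{\int(p_0-p_1)^2}{\min_{[-\ell,\ell]}p_1}.
\]
Since $\lambda_0-\lambda_1$ is supported in $[-\ell',\ell']$, the first term is at most $4\exp(-\eps^2/(2\sigma^2))=o(1/n)$. Each $y\in[-\ell,\ell]$ is within $2\rho+\sigma$ of all points of some interval of length $\sigma$ in $\{2\rho\le|t|\le\ell\}$. As $(\rho/\sigma)^2=O((\log K)^2/L)=o(L)$, we get $p_1\ge n^{-o(1)}$ on $[-\ell,\ell]$. It remains to estimate
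\[
\int(p_0-p_1)^2=\frac1{2\pi}\int|\vp_{\lambda_0}-\vp_{\lambda_1}|^2e^{-\sigma^2\xi^2}\,d\xi .
\]
The range $|\xi|>K$ contributes $O(\sigma^{-1}e^{-\sigma^2K^2})\le n^{-(1+\eps)^2+o(1)}$.

For $|\xi|\le K$ we use Bernstein's theorem \cite[Theorem 8.2]{Tre13}. It says that a function which is analytic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiminor axis $\sinh\theta$ is within $2Me^{-K\theta}/(e^\theta-1)$ of a polynomial of degree at most $K$ on $[-1,1]$. Fix $\theta>0$ with $c:=\theta-\ell'\sinh\theta>0$, and apply this to $t\mapsto e^{i\xi\ell't}$ with $M=e^{K\ell'\sinh\theta}$. Since the moments agree, $|\vp_{\lambda_0}(\xi)-\vp_{\lambda_1}(\xi)|=O(e^{-cK})$. As $K/L\to\infty$, this range contributes less than any power of $1/n$.
\end{proof}

\section{Exact asymptotics of the risk}\label{sec exact}

\begin{theorem}\label{thm fixed}
Assume \eqref{eq standing}. Every probability measure $\eta$ on $\R^d$ satisfies
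\[
\limsup_{n\to\infty}\frac{\log n}{(\log\log n)^2}\,\sR_k(n,\eta)\le2c_kb .
\]
If $\eta$ has order $\alpha\in(1,\infty]$, then
\[
\lim_{n\to\infty}\frac{\log n}{(\log\log n)^2}\,\sR_k(n,\eta)=2\Big(1-\frac1\alpha\Big)c_kb .
\]
\end{theorem}
\begin{proof}
Fix $\zeta\in(0,1/4)$. For arbitrary $\eta$, choose a constant $W$ with $|\vp_\eta|\ge1/2$ on $\overline B_W(0)$. Lemma \ref{lem bandwidth} applies with $K\sim(\frac12-2\zeta)L/\log L$. If $\eta$ has order $\alpha<\infty$, we may take $W=(\zeta L/(2A))^{1/\alpha}$ instead, and then
\[
K\sim\frac{(\frac12-2\zeta)L}{(1-1/\alpha)\log L}.
\]
In both cases $\log K\sim\log L$. Corollary \ref{cor upper} and $\zeta\to0$ give the upper bounds.

Let $\eta$ have order $\alpha$, fix $\eps\in(0,1/10)$, and apply Proposition \ref{prop pair} with
\begin{equation}\label{eq K lower}
K:=\Big\lceil\frac{(1+\eps)L}{2(1-1/\alpha)\log L}\Big\rceil .
\end{equation}
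By Lemma \ref{lem hellinger}(1),
\begin{equation}\label{eq H small}
H_*\le4\sum_{j>K}\frac{(2\sqrt A)^j}{(j!)^{1-1/\alpha}}=\exp\big(-(1-1/\alpha+o(1))K\log K\big)=n^{-(1+\eps)/2+o(1)}.
\end{equation}
So \eqref{eq lecam} gives $\sR_k(n,\eta)\ge(1-o(1))(1-2\eps)(1-3\eps)c_kb\log K/K$. Let $\eps\to0$.
\end{proof}

\begin{theorem}\label{thm level}
Assume \eqref{eq standing}. Let $\sigma_n>0$, $s_n:=\sigma_n\sqrt{\log n}$ and $K_n:=\log n/(2\log(1+s_n/2))$.
\begin{enumerate}
\item If $|\log\sigma_n|=o(\log n)$ and $s_n$ tends to $0$ or to $\infty$, then $\sR_k(n,\gamma_{\sigma_n})\sim c_kb\log K_n/K_n$.
\item If $|\log\sigma_n|=o(\log n)$, then $\sR_k(n,\gamma_{\sigma_n})=\Theta(\log K_n/K_n)$.
\item $\sR_k(n,\gamma_{\sigma_n})\to0$ if and only if $\log(1+\sigma_n)=o(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We write $\sigma=\sigma_n$ and $s=s_n$. In (1) and (2) we have $K_n\to\infty$ and $\log K_n=o(L)$. By Example \ref{ex order} and $j!\ge(j/e)^j$, the bound of Lemma \ref{lem hellinger}(1) implies
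\begin{equation}\label{eq H gauss}
H_*\le4\sum_{j>K}\Big(\frac{4e}{\sigma^2K}\Big)^{j/2}.
\end{equation}

(1) Let $s\to\infty$, so that $K_n\sim L/(2\log s)$. Lemma \ref{lem bandwidth} with $W=\sqrt{2\zeta L}/\sigma$ gives $(P_K)$ for $K\sim(1-4\zeta)K_n$, and Corollary \ref{cor upper} gives the upper bound. For the lower bound take $K=\lceil(1+\eps)K_n\rceil$ in Proposition \ref{prop pair}. Then $\log(\sigma^2K)\sim2\log s$, so \eqref{eq H gauss} yields $H_*\le n^{-(1+\eps)/2+o(1)}$. We conclude by \eqref{eq lecam}.

Let $s\to0$, so that $K_n\sim\sqrt L/\sigma$. Put $K:=\lfloor(1-\zeta)\sqrt L/\sigma\rfloor$. On $\overline B_K(0)$ we have $\vp_{\gamma_\sigma}\ge n^{-(1-\zeta)^2/2}$. By Lemma \ref{lem compatible}, the characteristic functions of two compatible measures differ there by at most $n^{-\zeta/2}$ for large $n$. Since $K=n^{o(1)}$, condition $(F_K)$ holds, and Corollary \ref{cor upper} gives the upper bound. The lower bound follows from Proposition \ref{prop pair}, Lemma \ref{lem hellinger}(2) and \eqref{eq lecam}.

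(2) Passing to subsequences and using (1), we may assume that $s$ has a limit in $(0,\infty)$. We must show that $x_n:=\sR_k(n,\gamma_\sigma)L/\log L$ is bounded and bounded away from zero. The risk is nondecreasing in $\sigma$, because an estimator may add noise to the data. By (1), we therefore have $x_n=O(\log s_n')$ for every sequence $s_n'\to\infty$ with $s_n'\le L$. Likewise $s_n'=O(x_n)$ for every sequence $s_n'\to0$ with $s_n'\ge1/L$. These sequences may diverge or vanish arbitrarily slowly, and the claim follows.

(3) If $\log(1+\sigma)=o(L)$, use monotonicity and apply (1) to $1+\sigma$. Otherwise $\sigma\ge n^c$ along a subsequence, for some $c>0$. Fix $K\ge1/c$ large enough for Proposition \ref{prop pair}, with $\eps=1/20$. This gives one pair of measures with different barcodes, and $H_*=O(1/n)$ along the subsequence by \eqref{eq H gauss}. By \eqref{eq lecam} the risk does not tend to zero.
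\end{proof}

\begin{remark}\label{rem hausdorff}
For noise of order $\alpha$, and in Theorem \ref{thm level}(1), the minimax Hausdorff risk for $C_\mu$ has the same order as $\sR_k$. Indeed, if $\mu\in\sC_n$, then the support of any member of $\sC_n$ is within the distance $\rho$ of Proposition \ref{prop resolution} from $C_\mu$. The lower bound follows from \eqref{eq stability}. In particular, the exponent $2$ of $\log\log n$ cannot be lowered for support estimation, even when the noise is Gaussian and known.
\end{remark}

\section{Gaussian noise with unknown covariance}\label{sec unknown}

If the covariance is unknown, then part of the noise might be attributed to the signal. We show that a standard measure has too much mass near the extreme points of its support for this to matter.

\begin{theorem}\label{thm unknown}
Assume \eqref{eq standing} and fix $\bar\sigma>0$. Let the noise have law $N(0,\Sigma)$. Then
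\[
\inf_{\hat\beta}\ \sup_{\mu\in\sS(a,b),\ 0\preceq\Sigma\preceq\bar\sigma^2I}\E\big[d_\infty(\hat\beta,\beta_k(C_\mu))\big]\ \sim\ c_kb\,\frac{(\log\log n)^2}{\log n},
\]
where the estimator may depend on $\bar\sigma$, but not on $\Sigma$.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm fixed} for $\gamma_{\bar\sigma}$. For the upper bound, let $\sC_n$ now be the set of $\nu\in\sS(a,b)$ such that $(\nu,N(0,\Sigma'))$ is compatible for some $0\preceq\Sigma'\preceq\bar\sigma^2I$. Define $\hat\beta_n$ from $\sC_n$ as before. The proof of Corollary \ref{cor upper} is unchanged. So it suffices to show, for fixed $\zeta\in(0,1/10)$ and large $n$, that any $\mu,\nu\in\sC_n$ satisfy $(P_K)$ with $K:=\lfloor(1-4\zeta)L/\log L\rfloor$.

Put $W:=\zeta\sqrt L/\bar\sigma$, $N:=\lceil L\rceil$ and $\delta:=n^{\zeta-1/2}$. For every constant $M$,
\begin{equation}\label{eq budget}
\delta\,(MN/W)^K=n^{-\zeta+o(1)} .
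\end{equation}
Let $\Sigma,\Sigma'$ be covariances for $\mu,\nu$. The characteristic functions of $\mu*N(0,\Sigma)$ and $\nu*N(0,\Sigma')$ are $(1+\bar\sigma\sqrt d)$-Lipschitz. As in Lemma \ref{lem compatible}, they differ by at most $3\delta_n$ on $\overline B_W(0)$. Write $\Sigma-\Sigma'=S_+-S_-$, where $S_\pm\succeq0$ are the positive and negative parts. Multiplying by $\exp(\frac12\xi^T(\Sigma-S_+)\xi)\le n^{\zeta^2/2}$, we obtain
\begin{equation}\label{eq reduced}
\big|\vp_{\mu*N(0,S_+)}-\vp_{\nu*N(0,S_-)}\big|\le\delta\quad\text{on }\overline B_W(0).
\end{equation}

We claim that $S_\pm\preceq w^2I$, where $w:=K^{-7/4}$. By symmetry it suffices to treat a unit eigenvector $\theta$ of $S_-$ with eigenvalue $s^2>0$. Then $S_+\theta=0$ and $s\le\bar\sigma$. Let $\lambda$ be the projection of $\mu$ to the direction $\theta$. Let $\lambda'$ be the law of $V+sZ$, where $V$ has the projected law of $\nu$ and $Z$ is an independent standard normal variable. The $N$-th absolute moments of $\lambda$ and $\lambda'$ are at most $(1+\bar\sigma\sqrt N)^N\le(N/(e^2W))^N$. So \eqref{eq reduced} allows us to apply Lemma \ref{lem moments}(1). Together with \eqref{eq budget} and Markov's inequality it gives, for each fixed $M$ and large $n$,
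\begin{equation}\label{eq one dim}
\Big|\int p\,d(\lambda-\lambda')\Big|\le1\qquad\text{whenever }\deg p\le K\text{ and }\norm p_{[-1,1]}\le M^K .
\end{equation}

Let $m:=\max\supp\lambda$, let $J$ be the largest even integer not exceeding $K/2$, and put $T(y):=T_J(y-m+1)$. Then $|T|\le1$ on $\supp\lambda$ and $T\ge-1$ on $\R$. Both $T^2$ and $T(\cdot+w)$ are admissible in \eqref{eq one dim} with $M=8$. Hence $\int T^2d\lambda'\le2$. Since $\mu$ is standard, $\lambda([m-w/2,m])\ge a(w/2)^b$, and therefore by \eqref{eq cheb}
\[
\int T(y+w)\,d\lambda'(y)\ge a(w/2)^b\,T_J(1+w/2)-2\ge\exp(K^{1/8}/3).
\]
On the other hand, shifting the Gaussian variable and applying the Cauchy--Schwarz inequality gives
\[
\int T(y+w)\,d\lambda'(y)=\E\Big[T(V+sZ)\exp\Big(\frac{wZ}s-\frac{w^2}{2s^2}\Big)\Big]\le\sqrt2\,\exp\Big(\frac{w^2}{2s^2}\Big).
\]
So $s\le w$ for large $n$, which proves the claim.

Let $G_\pm$ have law $N(0,S_\pm)$. By the claim, $|G_\pm|>1/K$ has probability at most $2d\exp(-K^{3/2}/(2d))\le1/n$. Let $X$ have law $\mu$ and be independent of $G_+$, and let $\mu'$ be the law of
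\[
\frac{X+G_+\mathbf 1_{\{|G_+|\le1/K\}}}{1+1/K}.
\]
Define $\nu'$ from $\nu$ and $G_-$ in the same way. These measures lie in $\sP(\B)$ and are displacements of $\mu,\nu$ by at most $2/K$. By \eqref{eq reduced}, $|\vp_{\mu'}-\vp_{\nu'}|\le\delta+4/n\le2\delta$ on $\overline B_W(0)$. Now Lemma \ref{lem moments}(2) and \eqref{eq budget} give $(P_K)$.
\end{proof}

\section{Restricted barcodes}\label{sec restricted}

Following \cite{KLL19}, let $R_{[t_0,1]}$ be the map which intersects every bar with $[t_0,1]$. For compact $C\subset\B$ we have $R_{[t_0,1]}\beta_k(C)=\beta_k(\max(d_C,t_0))$. Let $\sR_k^{t_0}(n,\eta)$ be the risk \eqref{eq risk} with $R_{[t_0,1]}\beta_k(C_\mu)$ in place of $\beta_k(C_\mu)$.

\begin{theorem}\label{thm restricted}
Assume \eqref{eq standing} and let $0<t_0<1/2$. For every probability measure $\eta$ on $\R^d$,
\[
\sR_k^{t_0}(n,\eta)=O\Big(\frac{(\log\log n)^4}{(\log n)^2}\Big).
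\]
If $\eta$ has order $\alpha\in(1,\infty]$, then $\sR_k^{t_0}(n,\eta)=\Theta\big((\log\log n)^4/(\log n)^2\big)$.
\end{theorem}
\begin{proof}
For the upper bound, choose any compatible $\nu\in\sS(a,b)$ and use $R_{[t_0,1]}\beta_k(C_\nu)$, or the empty barcode if there is no such $\nu$. Lemma \ref{lem bandwidth} applies with constant $W$ and $K=\Theta(L/\log L)$. If $\mu$ is compatible, then Proposition \ref{prop resolution}(2), applied in both directions, gives
\[
|\max(d_\nu,t_0)-\max(d_\mu,t_0)|\le\frac{(7b\log K/K)^2}{2t_0}\quad\text{on }\B .
\]
The bound follows from \eqref{eq stability} and Lemma \ref{lem compatible}.

For the lower bound, take $K$ as in \eqref{eq K lower}. Put $u:=1/2$, and let $v_0=ue_1,v_1,\dots,v_{k+1}$ be the vertices of a regular simplex in $\R^{k+1}\subset\R^d$ centered at $0$. Its facets have a circumradius $u_k<u$. Put
\[
t_1:=\max(u_k,t_0),\qquad\omega:=\frac{u-t_1}5,\qquad w:=\omega\Big(\frac{\log K}{4K}\Big)^2 .
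\]
Let $\lambda$ be uniform on $E:=[u,u+\omega]$, and let $\kappa$ have constant density $h:=2a(2w)^{b-1}$ on $[u-w,u]$. By \eqref{eq cheb}, a polynomial of degree at most $K$ satisfies
\[
\Big|\int p\,d\kappa\Big|\le hw\,e^{2K\sqrt{w/\omega}}\norm p_E=O\big(w^b\sqrt K\big)\norm p_E=o(1)\norm p_E .
\]
Take $\lambda_0,\lambda_1$ from Lemma \ref{lem hiding} with $\ell=u+\omega$. Define $\mu_i$ by \eqref{eq pair} with $\pi=\delta_0$ and with $\pi'$ uniform on $\{v_1,\dots,v_{k+1}\}$. The estimate \eqref{eq H small} holds for this pair.

Both measures are standard. Indeed, let $r\le2$. Each $v_j$ with $j\ge1$ has mass at least $1/(2d)\ge ar^b$. A ball of radius $r$ around a point of the segment has mass at least $hr/2\ge ar^b$ if $r<2w$. It has mass at least $\frac14\min(1,r/(2\omega))\ge ar^b$ if $r\ge2w$.

The boundary of the simplex lies in $(C_{\mu_1})_{t_1}$. For $t<u$ the offset $(C_{\mu_1})_t$ misses $\{0\}\times\R^{d-k-1}$. So the restricted barcode of $C_{\mu_1}$ has a bar born no later than $t_1$ and dying no earlier than $u$. Its length is at least $5\omega$.

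Now put $P:=\{(u-w)e_1,v_1,\dots,v_{k+1}\}$ and $c:=1/(4(k+1))$. Then $P\subset C_{\mu_0}\subset P_{2\omega}$. Since $v_j\cdot e_1=-u/(k+1)$ for $j\ge1$, all points of $P$ are within $u-cw$ of $-\frac w2e_1$ once $w$ is small. Thus $P_{u-cw}$ is star-shaped, and
\[
(C_{\mu_0})_{t_1+\omega}\subset P_{t_1+3\omega}\subset P_{u-cw}\subset(C_{\mu_0})_{u-cw}.
\]
So no bar of $\beta_k(C_{\mu_0})$ is born before $t_1+\omega$ and dies after $u-cw$. The two restricted barcodes are therefore at distance at least $cw$ for large $n$. As $w=\Theta((\log L)^4/L^2)$, the theorem follows from \eqref{eq lecam}.
\end{proof}

\section{Discussion}\label{sec discussion}

Several cases remain open. When $\sigma_n\sqrt{\log n}$ has a finite positive limit, Theorem \ref{thm level} shows that the risk has order $\log\log n/\log n$, but we have not found the constant. We give no sharp rate for noise levels that decay like a power of $n$. The lower bounds use measures on line segments, and so they do not cover $b<1$, nor $b=1$ in degrees $k\ge2$. For noise that has no order in the sense of Definition \ref{def order}, such as Laplace noise, we prove only the universal upper bounds, which need not be sharp.

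Our estimators are defined by optimization over sets of measures, and we have not studied their computation. The proofs use only the explicit test functions of Section \ref{sec resolution}. It would be worthwhile to build a practical filtration directly from them.

\begin{thebibliography}{BRSSW12}

\bibitem[BRSSW12]{BRSSW12}
S.~Balakrishnan, A.~Rinaldo, D.~Sheehy, A.~Singh, and L.~Wasserman.
Minimax rates for homology inference.
In \emph{Proceedings of AISTATS}, 2012. arXiv:1112.5627.

\bibitem[CL11]{CL11}
T.~T.~Cai and M.~G.~Low.
Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.
\emph{Ann. Statist.}, 39, 2011.

\bibitem[CCDM11]{CCDM11}
C.~Caillerie, F.~Chazal, J.~Dedecker, and B.~Michel.
Deconvolution for the Wasserstein metric and geometric inference.
\emph{Electron. J. Stat.}, 5, 2011.

\bibitem[CGL23]{CGL23}
J.~Capitao-Miniconi, \'E.~Gassiat, and L.~Leh\'ericy.
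Support and distribution inference from noisy data.
arXiv:2304.09452, 2023.

\bibitem[CdSGO16]{CdSGO16}
F.~Chazal, V.~de~Silva, M.~Glisse, and S.~Oudot.
\emph{The Structure and Stability of Persistence Modules}.
Springer, 2016.

\bibitem[CGLM15]{CGLM15}
F.~Chazal, M.~Glisse, C.~Labru\`ere, and B.~Michel.
Convergence rates for persistence diagram estimation in topological data analysis.
\emph{J. Mach. Learn. Res.}, 16, 2015. Preprint version: arXiv:1305.6239.

\bibitem[CSEH07]{CSEH07}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer.
Stability of persistence diagrams.
\emph{Discrete Comput. Geom.}, 37, 2007.

\bibitem[Don88]{Don88}
D.~L.~Donoho.
One-sided inference about functionals of a density.
\emph{Ann. Statist.}, 16, 1988.

\bibitem[GPVW12]{GPVW12}
C.~R.~Genovese, M.~Perone-Pacifico, I.~Verdinelli, and L.~Wasserman.
Manifold estimation and singular deconvolution under Hausdorff loss.
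\emph{Ann. Statist.}, 40:941--963, 2012.

\bibitem[KLL19]{KLL19}
S.~Kali\v{s}nik, C.~Lehn, and V.~Limic.
Geometric and probabilistic limit theorems in topological data analysis.
arXiv:1903.00470, 2019.

\bibitem[LNS99]{LNS99}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny.
On estimation of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[Mat02]{Mat02}
C.~Matias.
Semiparametric deconvolution with unknown noise variance.
\emph{ESAIM Probab. Stat.}, 6, 2002.

\bibitem[Mei07]{Mei07}
A.~Meister.
Deconvolving compactly supported densities.
\emph{Math. Methods Statist.}, 16, 2007.

\bibitem[NSW11]{NSW11}
P.~Niyogi, S.~Smale, and S.~Weinberger.
A topological view of unsupervised learning from noisy data.
\emph{SIAM J. Comput.}, 40, 2011.

\bibitem[RHS23]{RHS23}
P.~Roos Hoefgeest and L.~Slot.
The Christoffel--Darboux kernel for topological data analysis.
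In \emph{Proceedings of the 39th Symposium on Computational Geometry}, 2023.

\bibitem[SL22]{SL22}
L.~Slot and M.~Laurent.
Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets.
\emph{Math. Program.}, 193, 2022.

\bibitem[Tim63]{Tim63}
A.~F.~Timan.
\emph{Theory of Approximation of Functions of a Real Variable}.
Pergamon Press, 1963.

\bibitem[Tre13]{Tre13}
L.~N.~Trefethen.
\emph{Approximation Theory and Approximation Practice}.
SIAM, 2013.

\bibitem[Tsy09]{Tsy09}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[WY19]{WY19}
Y.~Wu and P.~Yang.
Chebyshev polynomials, moment matching, and optimal estimation of the unseen.
\emph{Ann. Statist.}, 47, 2019.

\bibitem[WY20]{WY20}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Ann. Statist.}, 48, 2020.

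\end{thebibliography}

\end{document}
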